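# Zero-Error Trace Complexity Is NP-Hard to Approximate for Deletion Probabilities Below 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of deletion-channel traces of $s\in\{0,1\}^n$ is Levenshtein sufficient if no other string of length $n$ could have produced it. Mazooji and Shomorony asked how many traces $T^*(s)$ a given string needs for this to be likely, and for algorithms that succeed with that many traces on every string. We prove that, for every fixed deletion probability $0<p<1/2$ and every $\varepsilon>0$, it is NP-hard under Turing reductions to distinguish $T^*(s)\le n^3$ from $T^*(s)>\exp(n^{1-\varepsilon})$. For rational $p$ in this range it follows that, unless NP = RP, no polynomial-time zero-error algorithm matches $T^*(s)$ on all strings, even up to a polynomial. The range of $p$ is sharp. For every $p<1/2$ we construct strings with $T^*(s)=\Theta(\log n)$, which is optimal, while for $p\ge1/2$ every string needs $\exp(\Omega(n^{1/3}))$ traces.

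## I. Introduction

Trace reconstruction asks us to recover a binary string $s$ of length $n$ from subsequences of it, called traces. Levenshtein [1] required the traces to determine $s$. Batu et al. [2] generated each trace by deleting bits independently with probability $p$, and only required an answer that is correct with high probability.

The second version is now much better understood. A random string can be recovered from $\exp(O(\log^{1/3}n))$ traces [3], and an arbitrary string from quasipolynomially many [4]. Recent preprints add a quasipolynomial running time [5] and a superpolynomial lower bound [6]. These algorithms may err, and the traces they use can be consistent with many strings.

Mazooji and Shomorony [7] returned to Levenshtein's requirement and posed it one string at a time. Let $T^*(s)$ be the number of random traces after which $s$ is likely to be the only consistent string. They proposed two goals: characterize $T^*(s)$ for each $s$, and find algorithms that match it for each $s$. They showed that a short block repeated linearly many times makes $T^*(s)$ exponential. For strings with a bounded number of long runs, they achieved both goals. This suggests that $T^*(s)$ might be read off from the repeats in $s$.

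We show that for $p<1/2$, unless P = NP, no efficiently computable description of $T^*(s)$ exists. One cannot even tell whether $T^*(s)$ is at most $n^3$ or nearly exponential. Unless NP = RP, the second goal is also out of reach for polynomial-time algorithms that never output a wrong string (for rational $p<1/2$). We also determine the complexity of the easiest strings, which jumps from logarithmic to superpolynomial at $p=1/2$.

The shortest common supersequence problem is NP-hard [8], [9], but that result needs adversarially chosen strings. Here all the strings are random traces of one source, which is itself a common supersequence. Our source is nearly periodic. A competing string can save a few bits in each period, at a small risk that a trace slips back by a whole period. We tune the period so that the saving barely exceeds the expected loss. Slips make it uncertain which period is being read, so the competitor must accommodate all of them at once. The small surplus pays for this exactly when a given graph has a small vertex cover.

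Ruling out all other competitors requires strings on which no competitor can safely save more than a constant number of bits. We build them from the oscillating words of Bukh and Ma [10] and the synchronization strings of Haeupler and Shahrasbi [11], [12]. Guruswami and Li [13] studied greedy embeddings between concatenations of oscillating words. Our variance argument for these words follows ideas in [14], [15]. Peres and Zhai [16] used greedy embedding to align traces of random strings when $p<1/2$. Our encoding of edges is in the spirit of Maier [8].

## II. Preliminaries

Strings are binary and indexed from 1. We denote substrings by $x[i,j]$, $x[i,j)$ and $x(i,j]$. We write $x\preceq y$ if $x$ is a subsequence of $y$, and $\mathrm{ed}(x,y)$ for the least number of insertions and deletions (edits) turning $x$ into $y$. The deletion probability $p\in(0,1)$ is fixed, $\bar p=1-p$, and $\mathrm{tr}(x)$ is a random trace of $x$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

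**Definition 1.** A set of traces of $s$ is *Levenshtein sufficient* if $s$ is its only common supersequence of length $|s|$. The *Levenshtein difficulty* $\mathcal D(s,T)$ is the probability that $T$ independent traces are not sufficient [7]. We let $T^*(s)=\min\{T:\mathcal D(s,T)\le1/2\}$.

**Definition 2.** An algorithm is *Levenshtein efficient* if its probability of not returning $s_n$ from $T_n$ traces tends to zero whenever $\mathcal D(s_n,T_n)\to0$ [7]. We require this for all sequences $s_n\in\{0,1\}^n$ and $T_n$. An algorithm is *zero-error* if it always either returns the source or abstains.

For a source $x$ and a *competitor* $y$, let
$$f(x,y)=\Pr(\mathrm{tr}(x)\not\preceq y),$$
and call $|x|-|y|$ the *gain*. Clearly
$$f(x_1x_2,y_1y_2)\le f(x_1,y_1)+f(x_2,y_2).\tag{1}$$
A string $y_0$ shorter than $s$ extends to a string of length $n$ other than $s$. Hence
$$1-Tf(s,y_0)\le\mathcal D(s,T)\le\sum_{y\in\{0,1\}^n\setminus\{s\}}(1-f(s,y))^T.\tag{2}$$

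We describe greedy embedding by a *pointer*, which sits at a retained position of the source and reads $y$ bit by bit. If the bit equals the source bit under it, the pointer moves to the next retained position. Otherwise it stays.

A pointer *launched from* $i$ begins at the first retained position that is at least $i$. It is *started at* $i$ if we condition on $i$ being retained, which can only hold it back. Its position after $j$ bits is $X_j$, and its *lag* is $Z_j=j-(X_j-i)$. Thus $\mathrm{tr}(s[i,i'))\preceq y$ exactly when the pointer launched from $i$ ends at or beyond $i'$.

The positions $X_j$ form a Markov chain. Pointers that read the same bits with the same retained set never overtake one another. The *noiseless* pointer is the one for which every position is retained. It is never ahead of a pointer launched from the same place.

## III. Main Results

Our first result says that the two extremes of instance difficulty cannot be told apart efficiently.

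**Theorem 1.** *Fix $p\in(0,1/2)$ and $\varepsilon\in(0,1)$. Given $s\in\{0,1\}^n$, it is NP-hard under polynomial-time Turing reductions to distinguish between the following cases:*

- $\mathcal D(s,n^3)\le2^{-n}$;
- $\mathcal D(s,T)\ge1-\exp(-n^{1-\varepsilon})$ *for all* $T\le\exp(n^{1-\varepsilon})$.

In particular, $\log T^*(s)$ cannot be approximated within a factor $n^{1-\varepsilon}$ in polynomial time unless P = NP. A factor $O(n)$ is trivial, because $\lceil\bar p^{-n}\rceil$ traces are likely to include $s$ itself.

**Corollary 1.** *Let $p\in(0,1/2)$ be rational. Unless NP = RP, no zero-error algorithm with running time polynomial in $n$ and the number of traces is Levenshtein efficient. This remains true if the algorithm receives $(nT_n)^a$ traces instead of $T_n$, for any constant $a\ge1$.*

Our second result finds the easiest strings. It also shows that the first case of Theorem 1 is empty for $p\ge1/2$ and large $n$.

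**Theorem 2.** *For fixed $p\in(0,1)$,*
$$\min_{s\in\{0,1\}^n}T^*(s)=\begin{cases}\Theta(\log n),&p<1/2,\\ \exp(\Omega(n^{1/3})),&p=1/2,\\ \exp(\Theta(n)),&p>1/2.\end{cases}$$
*For $p<1/2$ there are strings $s_n$, computable in time polynomial in $n$, with $\mathcal D(s_n,T)\le e^{-cT}$ for all $T\ge C\log n$.*

## IV. Concluding Remarks

For $p<1/2$, unless P = NP, no efficiently testable list of patterns separates strings of polynomial complexity from those of nearly exponential complexity. In our hard instances the competitor changes every period of the source in a coordinated way.

Corollary 1 concerns zero-error algorithms only. We do not know whether a polynomial-time algorithm that may err can be Levenshtein efficient. We also leave open a many-one version of Theorem 1, and the exact order of $\min_s\log T^*(s)$ at $p=1/2$.

## V. Proof of Main Results

We assume $p<1/2$ unless stated otherwise. Lemmas 1–3 are proved in the Appendix.

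### A. Base strings

We encode symbols from an alphabet $[q]$ by binary codewords. For a position $x$ in a concatenation of codewords, let $\Sigma(x)$ be the set of symbols of the codeword containing $x$ and of the next codeword.

**Lemma 1.** *There is $\xi>0$, depending only on $p$, such that for every $q$ there are an integer $W\ge6/\xi$ and $q$ distinct nonconstant codewords of length $10W$ with the following property. Each $v\in\{0,1\}^W$ has a list of at most $1/\xi$ symbols such that, when $v$ is read:*

*(i) if $\Sigma(x)$ is disjoint from the list, the pointer launched from $x$ has expected lag at least $\xi W$;*

*(ii) if the noiseless pointer from $x$ has lag less than $\xi W$, then $\Sigma(x)$ contains the list.*

A *self-matching* of a sequence $\sigma$ is a sequence of pairs $(u,u')$, strictly increasing in both coordinates, with $u\ne u'$ and $\sigma_u=\sigma_{u'}$. By [11, Sec. 6] and [12, Thm. 2.1], for every $\varepsilon_0>0$ there is an infinite sequence $\sigma$ over a finite alphabet, with prefixes computable in polynomial time, such that
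$$\text{a self-matching inside an interval }I\text{ has at most }\varepsilon_0|I|\text{ pairs.}\tag{3}$$

Fix $\varepsilon_0$ sufficiently small in terms of $\xi$. Let $\sigma'$ be a copy of $\sigma$ over a disjoint alphabet, and apply Lemma 1 to the union of the two alphabets. The encodings of $\sigma$ and $\sigma'$ are the *aperiodic base strings*. Their finite substrings are *pieces*. In particular, single bits are pieces.

For $h\ge1/\varepsilon_0$, the encoding of $\sigma[1,h]\sigma'[1,h]$ is a *cycle*. It has length $20Wh$ and each half is a piece. Repeating a cycle gives a *periodic base string*.

The symbols of a periodic base string satisfy (3) with $6\varepsilon_0$, if we exclude pairs congruent modulo $2h$. For $|I|\le h$ this follows from the disjoint alphabets. For $|I|>h$, a self-matching visits at most $6|I|/h$ pairs of halves, and each contributes at most $\varepsilon_0h$.

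Let $w$ be a base string of period $R$, with $R=\infty$ in the aperiodic case. Suppose that $y$ has length $t$ and is obtained from $w[\phi_0,\phi_t)$ by at most $k$ edits. Choose nondecreasing $\phi_j$ so that these edits turn $w[\phi_0,\phi_j)$ into $y[1,j]$. For a pointer started anywhere in $w$, define the *offset* $o_j=\phi_j-X_j$. Let $\|o\|$ be the distance from $o$ to $R\mathbb Z$, or $|o|$ if $R=\infty$. Call time $j$ *close* if $\|o_j\|\le20W$, and let $\nu$ count the close times in $[0,t)$.

**Lemma 2.** *Let $\gamma=\xi/4$ and $z\ge1$.*

*(i) With probability at least $1-e^{-z}$,*
$$o_t\ge o_0-\|o_0\|/10+\gamma t-C(k+\nu+z).$$

*(ii) If $\min(o_0,R)\ge C(k+z)$, then with probability at least $1-t^2e^{-z}$,*
$$o_t\ge\min(\gamma t,\;R-C(k+z)).$$

*(iii) For every $a$ there are $t_a,c_a>0$ such that, if $R=\infty$, $k=0$ and $|o_0|\le a$, then $\Pr(o_{t_a}=0)\ge c_a$.*

The next lemma applies to arbitrary competitors.

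**Lemma 3.** *There is $\theta>0$ such that, if $x$ is a concatenation of $r\ge1$ pieces and $y$ is any string, then:*

*(i)* $1-f(x,y)\le\exp\big(Cr+\theta(|y|-|x|)-c\,\mathrm{ed}(x,y)\big)$;

*(ii) if $y\ne x$ and $|y|\le|x|$, then $f(x,y)\ge e^{-Cr}$.*

### B. Proof of Theorem 2

Let $p<1/2$ and let $s_n$ be the length-$n$ prefix of the encoding of $\sigma$. The two parts of Lemma 3 together give $1-f(s_n,y)\le e^{-c\,\mathrm{ed}(s_n,y)}$ when $|y|=n$. At most $(2n)^d$ such strings lie at distance $d$. So (2) gives $\mathcal D(s_n,T)\le\sum_{d\ge2}(2ne^{-cT})^d$, which proves the upper bound.

Conversely, a bit that is deleted in every trace can be flipped. Hence $\mathcal D(s,T)\ge1-(1-p^T)^n$ for every $s$, and $T^*(s)\ge c\log n$.

For the remaining cases, note that a string $t$ with $r$ runs embeds in the first $2|t|-r+1$ bits of $0101\cdots$. If $p>1/2$, this number is less than $n$ except with probability $e^{-cn}$, and (2) applies. The matching upper bound is $\lceil\bar p^{-n}\rceil$.

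Let $p=1/2$. If $s$ has a run of length at least $n^{1/3}$, shortening it by one bit, as in [7], gives $f\le2^{-n^{1/3}}$. Otherwise $s$ has at least $n^{2/3}/3$ disjoint pairs of adjacent unequal bits. Except with probability $e^{-cn^{1/3}}$, at least $n^{2/3}/20$ of these pairs survive in the trace $t$, and $2|t|\le n+n^{2/3}/40$. Then $t$ embeds in the alternating string of length $n-1$, and (2) applies again. ∎

### C. The reduction

Take a graph on $[N]$ with at least one edge, where $N$ is large, and a budget $b\le N$. Let $K=N^2$, and list the edges as $e_1,\dots,e_{K-1}$, with repetitions. Put
$$\tau=\lceil3/\gamma\rceil,\qquad h_u=(\tau+2)u,\qquad h=(\tau+2)(N+1).$$

*Tests.* Let $D$ be the cycle of length $20WN^4$, and let $D^+$ be $D$ with a 0 inserted between its halves. Define $U_0=D^h$. For $e_k=\{u,u'\}$ with $u<u'$, let $U_k$ be $D^{h-1}$ with copies number $h_u$ and $h_{u'}-1$ replaced by $D^+$. Test indices are read modulo $K$. Let
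$$B=\sum_{k=0}^{K-1}\big(|U_0|+b-|U_k|\big)=O(N^6).$$
This number depends only on $N$ and $b$.

*Gadgets.* Let $M=N^{24}$ and let $S$ be a piece of length $M^3$. Choose $\ell=O(\log N)$ with $\bar p^{\,\ell}\le M^{-7}/2$, and put $G=S0^\ell S$.

*Periods.* For a cycle $A$, define
$$\Pi_k=(SU_kS)(SU_{k+1}S)\cdots(SU_{k+K-1}S)\;G^M\,A.$$
The part before $A$ is the *header*, and has length $O(M^4)$. All $\Pi_k$ have the same length $P$, which we can adjust in steps of $20W$ through $A$. Each $\Pi_k$ consists of $O(M\log N)$ pieces.

The best net saving on a gadget, when a failure costs $P$, is
$$\eta(P)=\max_{|v|\le|G|}\big\{|G|-|v|-Pf(G,v)\big\}\ge0.$$
Call $P$ *calibrated* if $P\ge M^7$ and
$$B+1\le M\eta(P)\le B+2.\tag{4}$$

A calibrated $P\le N^C$ exists, and it depends only on $N$ and $b$. Indeed, $v=S0^{\ell-1}S$ shows that $\eta(M^7)\ge1/2$. Lemma 3(ii) shows that $\eta(P)=0$ for $P\ge|G|e^{C(\ell+2)}$. A maximizer has $f(G,v)\le|G|/P$, so for $P\ge M^7$ one step changes $M\eta(P)$ by at most $20WM|G|/M^7<1$.

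Finally, let
$$s=\Pi_1\Pi_2\cdots\Pi_m,\qquad m=KP^{\lceil6/\varepsilon\rceil},\qquad n=mP.$$

**Lemma 4.** *If $P$ is calibrated and the graph has a vertex cover of size $b$, then some $y$ shorter than $s$ has $f(s,y)\le\exp(-n/P^4)$.*

**Lemma 5.** *If $P$ is calibrated and the graph has no vertex cover of size $b$, then every $y\ne s$ of length $n$ has $f(s,y)\ge N^{-C}/n$.*

### D. Proof of Theorem 1 and Corollary 1

We may take $\varepsilon$ so small that $N^C\le\sqrt n$ in Lemma 5. We also have $n/P^4\ge2n^{1-\varepsilon}$. By (2), a calibrated $P$ puts $s$ in the second case of Theorem 1 if the graph has a cover of size $b$, and in the first case otherwise.

We do not need to compute the calibrated value. Pad the graph with enough isolated vertices. A set of vertices can be forced into the cover by joining each of them to its own isolated vertex. We can therefore construct a cover greedily, using queries that all have the same $N$ and $b$. Run this search for every possible $P\le N^C$, and accept if some run produces a valid cover of size at most $b$. If such a cover exists, the calibrated run finds one. This proves Theorem 1. ∎

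Suppose that an algorithm as in Corollary 1 exists. Given $s$, run it on $n^{4a}$ simulated traces. For large $n$, it returns $s$ with probability at least $2/3$ on every string in the first case, as we see by taking $s_n$ to be the worst such string. In the second case the traces are insufficient with high probability. Insufficient traces have positive probability under two sources, so the algorithm must abstain on them. Thus NP ⊆ BPP, and hence NP = RP. ∎

## VI. Proof of Lemmas 4 and 5

Write $\eta=\eta(P)$.

### A. A competitor from a vertex cover

Let $V$ be $U_0$ with copy $h_u$ replaced by $D^+$ for each of the $b$ vertices $u$ of the cover. Then $U_k\preceq V$ for every $k$. To see this for $e_k=\{u,u'\}$, note that $D^+\preceq DD$ and that $V$ has one spare copy. If $u$ is in the cover, spend the spare copy on the second $D^+$. If $u'$ is in the cover, spend it on the first, which moves the second to copy $h_{u'}$.

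Let $v$ attain $\eta$, and put $f^*=f(G,v)$ and $Y=(SVS)^Kv^MA$. By (4),
$$|Y|=P+B-M\eta-MPf^*\le P(1-\mu),\qquad\text{where }\mu=Mf^*+1/P.$$

Embed the trace of $s$ in $YY\cdots$ block by block. Only gadgets can fail. When one does, give it $|Y|$ further bits. These include $A$, which contains every string of length $|G|$ as a subsequence. The number of failures is binomial with parameters $mM$ and $f^*$. By Hoeffding's inequality, it exceeds $m\mu$ with probability at most $\exp(-2m/(MP^2))\le\exp(-n/P^4)$.

The string $y=Y^{m+\lfloor m\mu\rfloor}$ has length at most $n(1-\mu^2)$. This proves Lemma 4. ∎

### B. Anchors

From now on the graph has no cover of size $b$. All relevant lengths are polynomial in $N$. We write *w.o.p.* for "with probability $1-e^{-\Omega(N)}$". For a fixed source and competitor, a union bound makes such statements hold for all starting positions and times at once.

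W.o.p. no $N$ consecutive bits are deleted, and no pointer advances more than $2t$ in $t\ge N$ steps. By Lemma 3(i), w.o.p. the following holds for every substring $x$ of the source made of $r$ pieces and every substring $v$ of the competitor:
$$\mathrm{tr}(x)\preceq v\ \Longrightarrow\ |x|-|v|=O(r+N)\ \text{ and }\ \mathrm{ed}(x,v)=O\big(r+N+(|v|-|x|)^+\big).\tag{5}$$

For a source $s$ and a competitor $y$, an *$L$-anchor* is a pair $(i,j)$ such that $s[i-3L,i+3L)$ is a piece and $y(j-L,j+L]=s[i-L,i+L)$. An alignment with $k$ edits has an $L$-anchor in every piece of length at least $7L(k+1)$.

A pointer is *late* at the anchor if $X_j<i$, and *held* if $X_j\le i+\gamma L/2$. The *anchor's pointer* is the one launched from $i$ at time $j$.

**Lemma 6.** *Let $L\ge N^2$. Statements (a)–(c) hold w.o.p. at every $L$-anchor $(i,j)$.*

*(a) A held pointer is at or behind the anchor's pointer from time $j+L$ on.*

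*(b) A late pointer that has been running since time $j-L$ has $X_j\le i-\gamma L/2$.*

*(c) Suppose that deleting $o(L)$ bits turns $s[i-3L,i'+L)$ into a substring of a base string of finite period $R\ge L$. Suppose also that $\mathrm{ed}(s[i,i'),y(j,j'])=o(L)$ and $j'-j\ge R/\gamma$. Then a pointer as in (b) has $X_{j'}\le i'-R+o(L)$.*

*(d) Let $x=x_1x_2\cdots$ and $v=v_1v_2\cdots$ be cut at $L$-anchors that are at least $2L$ apart. If $x$ has $o(L)$ pieces and $\sum_a\mathrm{ed}(x_a,v_a)=o(L)$, then*
$$f(x,v)\ge1-\prod_a(1-f(x_a,v_a))-e^{-\Omega(N)}.$$

*Proof.* During the times $[j-L,j+L]$ the competitor copies a piece. The offset rises by at most one per step, and once nonpositive it stays nonpositive. By Lemma 2(iii), a pointer that avoids offset 0 has w.o.p. only $O(N)$ close times. Over $L$ steps, Lemma 2(i) then gives
$$o_L\ge o_0-|o_0|/10+\gamma L-O(N).\tag{6}$$

(a) A held pointer that is ahead of the anchor's pointer has $-\gamma L/2\le o_0<0$. By (6) it must reach offset 0. At that time it is not ahead of the anchor's pointer.

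(b) The offset is positive throughout $[j-L,j]$. If it starts at most $L$, use (6). Otherwise compare with the pointer launched from $i-2L$ at time $j-L$. By (5), that pointer ends at or before $i-L+O(N)$.

(c) By (b), we may replace the pointer by one launched from $i-\lfloor\gamma L/2\rfloor$. Removing source bits can only move it forward. Now apply Lemma 2(ii) with $z=N$.

(d) By (5), the pointer launched from the start is held at every cut. Suppose that the trace of some $x_a$ does not embed in $v_a$. By (a), the pointer is late at the end of that part. If this is the last part, the embedding fails. Otherwise the pointer is late by $\gamma L/2$, and (5) prevents it from finishing. The parts have independent traces. ∎

### C. Analysis of the tests

**Lemma 7.** *There is a constant $\pi>0$ such that the following hold for $x_k=S'U_kS''$, where $S'$ and $S''$ are substrings of $S$.*

*(a) If $v\ne x_k$ and $|v|\le|x_k|$, then $f(x_k,v)\ge\pi$.*

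*(b) If $|v|\le|x_0|+b$, then $f(x_k,v)\ge\pi$ for some $k$.*

*Proof.* Let $\pi=e^{-10C}/4$, with $C$ from Lemma 3(ii). Suppose that $|v|\le|x_k|+N$ and $f(x_k,v)<\pi$. The string $x_k$ has $O(N)$ pieces, so Lemma 3(i) gives $\mathrm{ed}(x_k,v)=O(N)$.

Cut at an $N^2$-anchor in the first half of each copy of $D$ or $D^+$. Each source part has at most five pieces. By Lemmas 6(d) and 3(ii), each part of $v$ either equals its source part or is longer. This proves (a).

For (b) we may assume that this holds with $k=0$. Then at most $b$ parts differ. Let part $a$ run from anchor $a$ to anchor $a+1$, so that it contains the middle of copy $a$. Since no $b$ vertices form a cover, some edge $e_k=\{u,u'\}$ has both parts $h_u$ and $h_{u'}$ unchanged.

Now use $x_k$ as the source. Anchor $a$ of $v$ can be paired with copy $a$ of the source or with copy $a-1$. Under the first pairing, the pointer is held at anchor $h_u$, by (5). The next source part has one extra bit, so it fails to embed with probability at least $e^{-5C}$. The pointer is then late at anchor $h_u+1$.

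By Lemma 6(c), it is held at anchor $h_{u'}$ under the second pairing. The next source part again has an extra bit, and fails independently with probability at least $e^{-5C}$. The pointer is then late by $\gamma N^2/2$ at an anchor after which the two strings differ in length by $O(N)$. By (5) it cannot finish. Hence $f(x_k,v)\ge\pi$. ∎

### D. Analysis of one period

Extend the source periodically in both directions. Put $Q=MN$ and $L=M^5$. Consider two $L$-anchors $(i,j)$ and $(i',j')$ in the first halves of consecutive copies of $A$. Write
$$v=y(j,j'],\qquad x^H=s[i-HP,\,i'-HP),\qquad g=|x^H|-|v|.$$
We call the integer $H$ the *track*. The anchors form a *link* if $g\le Q$ and $\mathrm{ed}(x^H,v)\le NQ$ for some $H$. Two headers differ by $O(N^6)$ edits, so a link has $\mathrm{ed}(x^H,v)\le2NQ$ on every track. A link is *faulty* if $f(x^H,v)\ge\pi/2$ on some track.

**Lemma 8.** *Every link has the following properties.*

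*(a) If $g\ge0$ and $v\ne x^H$, then $f(x^H,v)\ge N^{-C}$.*

*(b) It has a weight $a\in[0,3Q/P]$ such that $f(x^H,v)\ge a$ on every track and $g\le(1+N^7/M)Pa$. If it is not faulty, then also $g\le(1-\frac1{3Q})Pa$.*

*Proof.* Cut at an $N^2Q$-anchor in each copy of $S$. The same cuts of $v$ serve all tracks, and Lemma 6(d) applies. The parts are of three kinds: test parts, gadget parts, and plain parts made of at most three pieces. Only the test parts depend on the track.

In (a), some part differs from its source part and is no longer than it. Apply Lemma 7(a) or Lemma 3(ii), recalling that $\ell=O(\log N)$.

For (b), consider the gadget parts with positive gain. Let $g'$ be their total gain and $\Phi$ the sum of their failure probabilities. By (1), padding such a part to a full copy of $G$ does not increase its failure probability. So its gain exceeds $P$ times its failure probability by at most $\eta$. There are at most $\min(M,g')$ such parts. Therefore
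$$g'\le P\Phi/(1-\eta),\qquad g'\le P\Phi+B+2.\tag{7}$$
In particular, $\Phi=0$ or $\Phi\ge1/(2P)$.

Suppose that $\Phi\ge3Q/P$, or that the test and plain parts have positive total gain. This total is the same on all tracks. In either case every track fails with probability at least $2Q/P$, and $a=2Q/P$ works because $g\le Q$.

Otherwise put $a=(1-3Q/P)\Phi$. Lemma 6(d) gives $f(x^H,v)\ge a$. Since $g\le g'$ and $\eta=O(N^6/M)$, the first bound on $g$ follows from (7).

If the link is not faulty, no plain part has positive gain. As $H$ varies, each test part meets all $K$ tests. By Lemma 7(b), the test parts then have total gain at most $-B-K$. Hence
$$g\le P\Phi+2-K\le Pa-1\le\Big(1-\frac1{3Q}\Big)Pa.\qquad∎$$

### E. Analysis of many periods

Fix $y\ne s$ of length $n$. To remove boundary effects we use the competitor $\tilde y=(sy)^P$. Let $Z$ be the final lag of the pointer launched from position 1. By (1),
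$$\Pr(Z>0)=f(s^{2P},\tilde y)\le Pf(s,y).\tag{8}$$

A *chain* is a sequence of links, each starting at the anchor where the previous one ends. A *stretch* is an interval of $(2\tau+3)P$ steps. W.o.p. the following hold.

1. Within one stretch, the lag of a pointer falls by at most $Q$.
2. Over a stretch that contains no chain of $2\tau$ links, it rises by at least $\sqrt NQ$.
3. If no link starts at the last anchor of a chain, the lag of that anchor's pointer rises by at least $\sqrt NQ$ in the next $3P$ steps.

The first statement follows from (5). For the other two, suppose that the rise is smaller. By (5), the bits read align with the source traversed using $O(\sqrt NQ)$ edits. This alignment has an $L$-anchor in each fully traversed first half of $A$. By statement 1, the pointer stays within $o(L)$ of the alignment. So it is held at these anchors, and by Lemma 6(b) it is not late. By Lemma 6(a), the trace between consecutive anchors embeds in the corresponding part of $\tilde y$, and (5) gives $g\le Q$. The anchors therefore form links, a contradiction.

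Select chains from left to right as follows. Take the earliest-starting chain of $2\tau$ links, extend it until no link continues it, move on by $3P$ steps, and repeat. The links other than the first $\tau$ and last $\tau$ of each chain are *inner*. Number the inner links $t=1,2,\dots$, and write $v_t,x_t^H,g_t,a_t$ for their data.

The *nominal lag* of an anchor $(i,j)$ is $j-i+1$. A chain can be shifted along the source by any multiple of $P$, and we fix the shifts in order. Let $z$ be the nominal lag at the end of the previous chain, or 0 for the first chain. Let $\Gamma$ be the rise that statements 1–3 guarantee over the gap before the chain. Shift the chain so that its first nominal lag lies in $[z+\Gamma,z+\Gamma+P)$.

Now start with $H=0$ and examine the inner links in order. If $\mathrm{tr}(x_t^H)\not\preceq v_t$, we *may* declare a *slip*. A slip increases $H$ by one and makes us skip the next $\tau$ inner links. The examined source intervals are disjoint and move to the right. Indeed, a slip or a new chain sets us back by at most $P$, and we then pass over at least $\tau$ links. So each examination uses fresh randomness.

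W.o.p. the pointer is held on the current track at the start of every examined link and at the end of every chain. This follows by induction from three observations.

- A pointer held at the start of a link is held at its end, by Lemma 6(a) and statement 1.
- After a slip the pointer is late. By Lemma 6(c), applied with the headers deleted, it is held on the next track $\tau$ links later.
- At the start of a chain its lag is at least $z+HP+\Gamma$, so it is late on track $H-1$. It is therefore held on track $H$ after $\tau$ links.

Let $J$ be the number of chains plus the number of whole stretches to which we applied statement 2. After each chain but the last, the rise $\sqrt NQ$ more than covers the gain of its $2\tau$ non-inner links and one incomplete stretch. Thus, with $H$ now the total number of slips, w.o.p.
$$Z\ge PH-\sum_tg_t+J-L.\tag{9}$$

### F. Counting slips

Suppose first that every inner link has $v_t=x_t^0$ or $g_t\le-1$. Declare no slips. The source has period $n$ and $y\ne s$, so $sy$ is not a substring of the source. Each of the $P$ copies of $sy$ therefore meets an inner link with $g_t\le-1$, or a time outside the inner links. The latter times form $O(J+1)$ intervals of length $O(P)$. Each link or interval meets at most two copies. Hence $J-\sum_tg_t\ge cP>L$, and $Z>0$ w.o.p. By (8), Lemma 5 holds in this case.

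Otherwise let $t_0$ be the first inner link with $g_t\ge0$ and $v_t\ne x_t^0$. Declare no slip before it. By Lemma 8(a), we can declare a slip at $t_0$ with probability at least $N^{-C}$. Condition on this event. We will declare later slips so that their number $H'$ satisfies
$$P\,\mathsf E H'\ge\sum_{t>t_0}g_t-P/4.\tag{10}$$

Group the later inner links into consecutive *blocks* of total weight in $[N^{14},N^{14}+1]$, followed by one lighter block. The *warm-up* of a full block is its shortest initial part of weight at least $N^5$. The first faulty link after the warm-up, if any, is *special*. For each special link, fix a track modulo $K$ on which it is faulty.

Using independent coins, declare a slip at an examined link with probability exactly $a_t$. The one exception is a special link examined on its fixed track, where we use probability $\pi/2$.

A link is skipped with probability $O(Q/P)$, unless it lies within $\tau$ links after $t_0$ or a special link. Those exceptional links have weight $O(Q/P)$ per block. So, before counting the extra probability at its special link, a block has at least $\sum a_t-O(N^{14}Q/P)$ slips in expectation.

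In a full block with no special link, Lemma 8(b) gives
$$\sum(Pa_t-g_t)\ge\frac{(N^{14}-N^5-1)P}{3MN}-\frac{(N^5+1)N^7P}{M}\ge\frac{N^{13}P}{4M}.$$
This exceeds the error $O(N^{14}Q)$, so the block pays for its own gain. In any block, Lemma 8(b) gives
$$\sum(Pa_t-g_t)\ge-2N^{21}P/M=-2P/N^3.$$

Consider a block with a special link, and condition on everything before the block. For each link $t$ of the block before the special one, let $\chi_t$ be its slip indicator if it is examined, and a fresh coin of bias $a_t$ otherwise. The $\chi_t$ are independent. Except with probability $O(N^{14}Q/P)$, no two successes are within $\tau$ links of each other, and none is among the first or last $\tau$. In that case $\sum\chi_t$ counts the slips, and the special link is examined.

For every $K$th root of unity $\omega\ne1$,
$$\big|\mathsf E\,\omega^{\sum\chi_t}\big|\le\exp\Big(-c\sum a_t/K^2\Big)\le e^{-cN}.$$
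By Fourier inversion, the special link is examined on its fixed track with probability at least $1/(2K)$. This adds at least $\pi P/(6N^2)$ to $P\,\mathsf EH'$, which exceeds $2P/N^3+O(N^{14}Q)$. So these blocks also pay for their gain. The last, lighter block has a deficit of at most $3P/N^3$. This proves (10).

Conditionally on the slip at $t_0$, the variable $PH-\sum_tg_t-L$ has mean at least $P-Q-P/4-L\ge P/2$. It is at most $12nP$, because there are at most $6n$ links. It is therefore positive with probability at least $1/(24n)$. Together with (8), (9) and $P\le N^C$, this gives $f(s,y)\ge N^{-C}/n$ and proves Lemma 5. ∎

## VII. Appendix

Here $C_\xi$ denotes a constant that depends only on $\xi$, and so not on $\varepsilon_0$ or $W$.

### A. Proof of Lemma 1

Put $\gamma_0=1-1/(2\bar p)>0$ and $\xi=\gamma_0^2/64$. Let $\Lambda$ be a large integer and $W=\Lambda^{2q+2}$. The codeword of symbol $a$ is $(0^r1^r)^{5W/r}$, where $r=\Lambda^{2a}$.

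View bits as $\pm1$. Let $v^{(a)}$ be $v$ averaged over consecutive blocks of length $\Lambda^{2a-1}$, and let $\mathcal E_a=\|v^{(a)}-v^{(a+1)}\|_2^2/W$. By orthogonality, $\sum_a\mathcal E_a\le1$. The list is $\{a:\mathcal E_a>8\xi\}$. Write $\mathcal E=\sum_{a\in\Sigma(x)}\mathcal E_a$.

Except with probability $O(1/W)$, the pointer stays within two codewords. Let $h_j$ be the bit under it when $v_j$ is read. The number of matches is $\sum_j(1+h_jv_j)/2$. While the pointer is in a codeword of symbol $a$, write
$$v=(v-v^{(a)})+(v^{(a)}-v^{(a+1)})+v^{(a+1)}.$$
We bound the contribution of each term to $\sum_jh_jv_j$.

The first term contributes zero on each block of length $r/\Lambda$ during which the pointer stays in one run. There are $O(W/r)$ other blocks, so the total is $O(W/\Lambda)$.

The second term contributes at most $W\sqrt{\mathcal E}$ over both codewords, by Cauchy–Schwarz.

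For the third term, take a block $I$ of length $r\Lambda$ that is read entirely within the codeword. Partial blocks contribute $O(W/\Lambda)$. Let $\bar v$ be the average of $v$ on $I$, and let $s_I=\sum_{j\in I}(h_j+v_j)/2$ be the sum of the matched bits. The contribution of $I$ is $\bar v(2s_I-|I|\bar v)\le2|s_I|$.

The matched bits are the retained bits of a source interval. This interval consists of whole copies of $0^r1^r$ and at most two partial copies. The retained sum of a whole copy has mean zero and variance at most $r$. Therefore
$$\mathsf E\sum_I|s_I|\le2r\cdot\frac W{r\Lambda}+\frac{5W}r\sqrt r=O(W/\Lambda).$$

So the expected number of matches is at most $W(1+\sqrt{\mathcal E})/2+O(W/\Lambda)$. The same bound holds for the noiseless pointer, for which whole copies sum to zero.

Each match advances the pointer by $1/\bar p$ in expectation. The expected lag is thus at least $W(\gamma_0-\sqrt{\mathcal E}-O(1/\Lambda))$. In case (i) we have $\sqrt{\mathcal E}\le\gamma_0/2$, and the claim follows. In case (ii) the noiseless bound forces $\mathcal E>1-8\xi$, so no symbol outside $\Sigma(x)$ is listed. ∎

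### B. Proof of Lemma 2

Positions $x,x'$ *collide* if $\|x-x'\|>20W$ and $\Sigma(x)\cap\Sigma(x')\ne\emptyset$. Let $(x_i)$ and $(x'_i)$ be nondecreasing sequences in an interval of length $m$, with $x'_{i+1}-x'_i\ge\xi W/2$. We claim that
$$\#\{i:x_i\text{ and }x'_i\text{ collide}\}\le C_\xi\varepsilon_0m/W.\tag{11}$$

Split the collisions into four classes according to which symbols agree. In each class keep every $\lceil20/\xi\rceil$th collision. We obtain pairs $(u,u')$ of incongruent codeword indices with equal symbols, where $u$ is nondecreasing and $u'$ is strictly increasing. The pairs at which $u$ increases form a self-matching. At the others, $u'$ increases by $\Omega(1/\varepsilon_0)$, since (3) keeps equal symbols that far apart. Both kinds number $O(\varepsilon_0m/W)$, which proves (11).

(i) Split $y$ into windows of length $W$. Call a full window *free* if its list is disjoint from $\Sigma(X)$, where $X$ is the pointer's position at its start. The lag increment in a window has conditional mean at least $\xi W$ if the window is free, and at least $-W$ always. It has uniformly exponential tails. If $F$ counts the windows that are not free, the exponential supermartingale inequality gives
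$$Z_t\ge\xi t/2-2WF-Cz$$
with probability at least $1-e^{-z}$.

In a full window without edits, Lemma 1(ii) puts the list inside $\Sigma(\phi)$. If such a window is not free, it starts at a close time or at a collision. After shifting $\phi$ by a multiple of the period, (11) gives
$$F\le k+\nu+1+C_\xi\varepsilon_0\big(\|o_0\|+2t+k-Z_t\big)/W.$$
For small $\varepsilon_0$, these two bounds and $o_t\ge o_0+Z_t-k$ prove (i).

(ii) Apply (i) between every pair of times. If there is no close time, then $o_t\ge\gamma t$. Otherwise the offset at the first close time exceeds $20W$, so it is at least $R-20W$. From such a time until the next close time, or until $t$, the offset stays above $R-C'(k+z)$ for a constant $C'$. For large $C$ this exceeds $20W$. So the offset at the next close time is again at least $R-20W$, and induction finishes the proof.

(iii) If $o_0>0$, the pointer moves within $20W$ steps. That move lands at offset 0 with probability bounded below. If $o_0<0$, the noiseless pointer reaches offset 0 in bounded time. Otherwise $w$ would have a long substring of some period $d\le a$. Its symbols would then also have period $d$, contradicting (3). In both cases the offset stays 0 as long as no further deletion occurs. ∎

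### C. Proof of Lemma 3

Let $w$ be an aperiodic base string, and start a pointer at $x_0$. Put $d_m=\mathrm{ed}(y[1,m],w[x_0,x_0+m))$. All estimates are uniform in $x_0$ and $y$.

Steps 1 and 2 show that there is $c_1>0$ with the following property. For every $\zeta\in(0,1)$ there is $\delta>0$ such that
$$\Pr(Z_m\ge c_1d_m-\zeta m)\ge\delta\quad\text{for all multiples }m\text{ of }W.\tag{12}$$

**Step 1: a slowed chain.** Index time by windows $i=0,1,\dots$ of length $W$. For a given window, let $\Psi(z)$ be the final position of the pointer launched from $z$ with a fresh retained set, raised to $z+\lceil\xi W/2\rceil$ if it is smaller. Define $\bar\Psi(z)$ in the same way for the noiseless pointer. Both maps are nondecreasing, and $\Psi\ge\bar\Psi$. Write $\Psi^{-1}(x)=\max\{z:\Psi(z)\le x\}$. The distribution function $F_i$ of the true pointer satisfies
$$F_{i+1}(x)\ge\mathsf E\,F_i(\Psi^{-1}(x)),\qquad F_{i+1}(x)\ge\bar p^{\,W}F_i(\bar\Psi^{-1}(x)).\tag{13}$$

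Let $1/\alpha$ be a large integer. Define a chain $\tilde X_i$ with $\tilde X_0=x_0$ as follows. Call $z$ *heavy* at time $i$ if $\Pr(\tilde X_i=z)\ge\alpha$. From $z$, the chain moves to $\bar\Psi(z)$ if $z$ is heavy and $\Psi(z)\le\bar\Psi(z)+1/\alpha$. Otherwise it moves to $\Psi(z)$.

Put $\alpha'=\alpha p^{W+1/\alpha+1}$, and choose $\beta\in(0,1)$ with $\bar p^{\,W\beta}\ge1-\alpha'$. We claim that the distribution function of $\tilde X_i$ satisfies
$$\tilde F_i\le F_i^\beta.\tag{14}$$

We use induction and fix $x$. Suppose that no heavy $z$ has $\bar\Psi(z)\le x<\bar\Psi(z)+1/\alpha$. Then the modification does not affect the event $\tilde X_{i+1}\le x$. Jensen's inequality and the first bound in (13) give (14).

If there is such a $z$, then with probability at least $\alpha'$ the chain is at $z$ and jumps beyond $\bar\Psi(z)+1/\alpha$. Hence
$$\tilde F_{i+1}(x)\le\tilde F_i(\bar\Psi^{-1}(x))-\alpha'\le\bar p^{\,W\beta}\tilde F_i(\bar\Psi^{-1}(x)).$$
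The second bound in (13) now gives (14).

**Step 2: drift of the slowed chain.** In this step, $o(\cdot)$ refers to $\alpha\to0$. Let $\Delta_i=W-(\tilde X_{i+1}-\tilde X_i)$ and $\tilde Z_m=\sum_i\Delta_i$.

Call $z$ *good* if $\Sigma(z)$ is disjoint from the window's list, or if $z$ is heavy and has noiseless lag at least $\xi W$. Call the remaining positions *locked* if they are heavy and *light* otherwise. Let $u_i$ and $\lambda_i$ be the probabilities that $\tilde X_i$ is good and light, respectively.

The conditional mean of $\Delta_i$ is at least $\xi W/3$ at good positions, $-o(1)$ at locked positions, and $-2W$ everywhere. Thus
$$\mathsf E\Delta_i\ge W(\xi u_i/3-2\lambda_i)-o(1).\tag{15}$$

Take an independent copy of the chain. Let $\mathrm{far}_i$ be the probability that the two copies are more than $20W$ apart, and $\mathrm{col}_i$ the probability that they collide.

By Lemma 1(ii), a locked position carries the whole list, which is nonempty. A light position carries at least one of the at most $1/\xi$ listed symbols. The probability that one copy is light and within $20W$ of the other is $O(\alpha W)$. Using Cauchy–Schwarz for pairs of light positions, we get
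$$\mathrm{col}_i\ge\xi\lambda_i(1-u_i)-o(1),\qquad\mathrm{far}_i\le2(u_i+\lambda_i)+\mathrm{col}_i.\tag{16}$$

If $\lambda_i\le\xi u_i/12$, then (15) is at least $\xi W(u_i+\lambda_i)/12-o(1)$. Otherwise $1-u_i\ge\xi/13$, and (16) gives $u_i+\lambda_i\le C_\xi\,\mathrm{col}_i+o(1)$. In both cases,
$$\mathsf E\Delta_i\ge\xi W(u_i+\lambda_i)/12-C_\xi W\,\mathrm{col}_i-o(1).\tag{17}$$

Apply (11) to each maximal interval of times at which the copies are more than $20W$ apart. Their positions span at most $20W$ plus their advances in the windows ending at these times. An advance is at most $W+\Delta_i^-$, and $\mathsf E\Delta_i^-\le3W(u_i+\lambda_i)+o(1)$. Hence
$$\sum_i\mathrm{col}_i\le C_\xi\varepsilon_0\sum_i(\mathrm{far}_i+u_i+\lambda_i)+o(m).$$
For small $\varepsilon_0$, combining this with (16) and (17) gives
$$\mathsf E\tilde Z_m\ge\frac{\xi W}{24}\sum_i(u_i+\lambda_i)-o(m).\tag{18}$$

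The distance $d_m$ is at most twice the sum of the edit distances between window $i$ and $w[\tilde X_i,\tilde X_{i+1})$. When the chain moves from a locked $z$ to $\bar\Psi(z)$, this distance equals $\Delta_i$. In general it exceeds $\Delta_i$ by at most twice the advance. So
$$d_m/2\le\mathsf E\tilde Z_m+6W\sum_i(u_i+\lambda_i)+o(m).$$
With (18), this gives $\mathsf E\tilde Z_m\ge c_1d_m-\zeta m/2$ for small $\alpha$. Since $\tilde Z_m\le m$, we have $\tilde Z_m\ge c_1d_m-\zeta m$ with probability at least $\zeta/4$. Now (14) yields (12) with $\delta=(\zeta/4)^{1/\beta}$.

**Step 3: the gain is sublinear.** By the Markov property, $\sup_{x_0,y}\mathsf E[-Z_m]$ is subadditive in $m$. It therefore equals $g_*m+o(m)$ for some $g_*$. Cut $y$ into blocks of a large fixed length. The lag increments over blocks have bounded conditional variances, so $\mathsf E(-Z_m-g_*m)^+=o(m)$ uniformly.

If $g_*>0$, then (12) with $\zeta=g_*/2$ gives $\mathsf E[-Z_m]\le g_*m-\delta g_*m/2+o(m)$ uniformly. This is a contradiction. Thus $g_*\le0$, and
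$$\mathsf E Z_m^-=o(m)\quad\text{as }m\to\infty.\tag{19}$$

**Step 4: following the noiseless pointer.** Let $\bar X_j$ and $\bar Z_j$ be the position and lag of the noiseless pointer. There is $\rho_0>0$ such that, if $\bar Z_j-\bar Z_i\le k+\rho_0(j-i)$ for all $i\le j$, then
$$\Pr\big(\bar Z_j-Z_j>C(k+z)\big)\le Ce^{-z}\qquad(z\ge1).\tag{20}$$

To see this, apply Lemma 2(i) on every interval $[i,j]$, with $\phi=\bar X$ and deviation parameter $z+\rho_0(j-i)$. The number of edits is $\bar Z_j-\bar Z_i$, and the exceptional probabilities sum to $Ce^{-z}$. For the last close time $i$ we have $\nu\le1$. If $\rho_0$ is small, the term $\gamma(j-i)$ absorbs the terms involving $\rho_0$, which gives (20).

Fix a small $\rho\le\min(\rho_0,\gamma/2)$. Call $j$ *quiet* if $\bar Z_j-\bar Z_i\le\rho(j-i)$ for all $i\le j$. There are constants $C_1,\kappa>0$ such that, at quiet times,
$$\mathsf EZ_j\ge\bar Z_j-C_1,\qquad\Pr(X_j=\bar X_j)\ge\kappa.\tag{21}$$

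The first bound follows from (20). For the second, choose $a$ so that (20) with $k=1$ gives $\bar Z-Z\le a$ with probability at least $1/2$. Take $\rho<1/t_a$. The noiseless pointer then matches all of the last $t_a$ bits, and we apply Lemma 2(iii) from time $j-t_a$. If $j<t_a$, we simply require that no deletion occurs.

**Step 5: positive drift.** We claim that there is a constant $k_0$ such that, if $\bar Z$ reaches $k_0$, then some nonrandom time $j$ satisfies
$$\bar Z_j\le k_0,\qquad\mathsf EZ_j\ge1.\tag{22}$$

Truncate $y$ when $\bar Z$ reaches $k_0$, and let $j_0$ be the last quiet time. If $\bar Z_{j_0}\ge C_1+1$, take $j=j_0$. Otherwise at least $k_0-C_1-1$ bits follow $j_0$. Quiet times are the running minima of $\bar Z_j-\rho j$, so $\bar Z_{j_0+m}-\bar Z_{j_0}>\rho m$ for all remaining $m\ge1$.

Let $Z'_m$ and $d'_m$ refer to the pointer started at $\bar X_{j_0}$ at time $j_0$. By (19) and (21),
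$$\mathsf EZ_{j_0+m}\ge\kappa\,\mathsf E(Z'_m)^+-C_1-o(m).\tag{23}$$

Choose constants in the following order: $\rho'\ll\rho$, a large multiple $m_0$ of $W$, a large $m_1=2^Im_0$, and $k_0>m_1+C_1+1$. Suppose that $d'_m\ge\rho'm$ for some $m\in\{m_0,2m_0,4m_0,\dots,m_1\}$. Then (12) with $\zeta=c_1\rho'/2$ gives $\mathsf E(Z'_m)^+\ge\delta\zeta m$, and (23) is at least 1.

Otherwise $d'_m<\rho'm$ at all these scales. With probability at least $\bar p^{\,m_0}$, the pointer is noiseless for $m_0$ steps, so that $Z'_{m_0}\ge\rho m_0$. Apply Lemma 2(ii) on $[m,2m]$ with $k=2\rho'm$ and $z=\rho'm$. It shows that $Z'_m\ge\rho m$ implies $Z'_{2m}\ge\gamma m\ge2\rho m$, except with probability $m^2e^{-\rho'm}$. These probabilities sum to at most $1/2$. Therefore $\mathsf E(Z'_{m_1})^+\ge\bar p^{\,m_0}\rho m_1/2$, and again (23) is at least 1. This proves (22).

**Step 6: conclusion.** At the time $j$ in (22), the lag $Z_j$ is at most $k_0$, and by (20) it has a uniformly exponential lower tail. Also, $\mathrm{ed}(y[1,j],w[x_0,X_j))\le2k_0-Z_j$. For small $\theta$ and much smaller $c$, it follows that
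$$\mathsf E\exp\big(-\theta Z_j+c\,\mathrm{ed}(y[1,j],w[x_0,X_j))\big)\le1.$$

Restart at time $j$ and repeat. In the final round $\bar Z$ stays below $k_0$, and (20) bounds the same expectation by $C$. By the Markov property and the subadditivity of edit distance, the expectation is at most $C$ for all of $y$. Launching the pointer instead of starting it changes this by a constant factor. Since $c\le\theta$, overshooting the end of a piece only increases the exponent. Markov's inequality now proves (i) for one piece.

For $x=x_1\cdots x_r$, sum the product of these bounds over all splittings $y=y_1\cdots y_r$. Half of the edit penalty gives $e^{-c\,\mathrm{ed}(x,y)/2}$. The other half makes the sum at most $C^r$, because $\mathrm{ed}(x_a,y_a)\ge\big||x_a|-|y_a|\big|$. This proves (i).

For (ii), let $k=\lceil(Cr+1)/\theta\rceil$, with $C$ from (i). Run the noiseless pointer until its $k$th mismatch or the end of $y$. It does not leave $x$, since $x\not\preceq y$. Its path splits into at most $r+k$ segments, each inside one piece and without mismatches.

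Suppose that the true pointer starts such a segment together with the noiseless one. By (21), with probability at least $\kappa$ they are together just before its last bit. They then finish it together with probability $\bar p$. At mismatches both stay in place. So they are together at the end with probability at least $\bar p(\kappa\bar p)^{r+k}$.

If $y$ has ended, the embedding has failed. Otherwise the rest of $x$ is at least $k$ bits longer than the rest of $y$, and by (i) the embedding fails with probability at least $1-1/e$. This proves (ii). ∎
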